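# General systems of variational inequalities with vanishing parameter: sharp approximation exponents and critical step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a general system of $m\ge2$ variational inequalities over a closed convex subset of a Hilbert space as its parameter $\mu$ tends to zero. If the operators are Lipschitz continuous and their sum is strongly monotone, the distance from the solutions of the system to the solution of the summed inequality exceeds $\varepsilon\sqrt\mu$ on only $O(\varepsilon^{-m})$ small dyadic scales of $\mu$. The exponent $m$ is optimal, in $\mathbf R^3$ for $m=2$ and in infinite dimension for $m\ge3$. In the plane the distance is $O(\mu)$.

We then consider the associated cyclic projected gradient method for convex functions with Lipschitz gradients whose sum has a constrained minimizer. The steps $\mu_n$ decrease to zero and are not summable. For $m=2$, the method converges weakly for all such data if and only if $\mu_n=O(n^{-1/2})$. For $m\ge3$, the steps $n^{-1/2}(\log n)^{-\gamma}$ always give weak convergence if $\gamma>\frac12-\frac1m$, and can fail in infinite dimension if $0\le\gamma<\frac12-\frac1m$. The steps $n^{-1/2}$ already fail for three linear functions on a compact convex subset of $\mathbf R^6$.

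**AMS Subject Classification:** 49J40; 47H05; 47J25; 90C25

**Keywords:** general system of variational inequalities; incremental projected gradient method; split feasibility problem; step sizes; weak convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, with metric projection $P_C$ and normal cone $N_C$. The variational inequality problem (VIP) for $B:C\to\mathcal H$ asks for $x^*\in C$ such that
$$\langle Bx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Given $B_1,\dots,B_m:C\to\mathcal H$ with $m\ge 2$, and $\mu>0$, the general system of variational inequalities (GSVI) asks for $(u_1,\dots,u_m)\in C^m$ such that, with $u_0=u_m$,
$$\langle\mu B_iu_{i-1}+u_i-u_{i-1},x-u_i\rangle\ge0,\quad\forall x\in C,\ i=1,\dots,m.\tag{1.2}$$
For $m=2$ this is the system of Ceng, Wang and Yao [1]. Unequal parameters in fixed proportion can be absorbed into the $B_i$. The system is equivalent to
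$$u_i=P_C(u_{i-1}-\mu B_iu_{i-1}),\quad i=1,\dots,m,\tag{1.3}$$
so its solutions correspond to the fixed points of $G_\mu=P_C(I-\mu B_m)\cdots P_C(I-\mu B_1)$.

Ceng and Yao [2] used this description to compute solutions that also solve a split feasibility problem and a fixed point problem. As they note, the system becomes a VIP when its operators and its components coincide. Otherwise its solutions generally move with $\mu$, and the underlying problem is VIP (1.1) with $B=B_1+\dots+B_m$. This raises two questions. How well does (1.2) approximate (1.1)? And how slowly may $\mu_n$ tend to zero if the iteration
$$x_{n+1}=G_{\mu_n}x_n\tag{1.4}$$
is to converge? We study them under the following hypotheses, respectively.

**(A)** Each $B_i$ is $L$-Lipschitz continuous, and $B=\sum_iB_i$ is $\nu$-strongly monotone with $\nu>0$.

**(B)** $B_i=\nabla f_i$, where $f_i:\mathcal H\to\mathbf R$ is convex with $L$-Lipschitz gradient, and the set $\Omega$ of minimizers of $F=\sum_if_i$ over $C$ is nonempty.

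Under (A), VIP (1.1) has a unique solution $x^*$. Let $e(\mu)$ be the supremum of $\max_i\|u_i-x^*\|$ over the solutions of (1.2), with $\sup\emptyset=0$.

Under (B), iteration (1.4) is the incremental projected gradient method. Its basic convergence theorem is due to Nedić and Bertsekas.

**Theorem NB** (see [3]) *Assume (B), with $\dim\mathcal H<\infty$ and the gradients bounded on $C$. If $\sum\mu_n=\infty$ and $\sum\mu_n^2<\infty$, then (1.4) converges to a point of $\Omega$.*

The same step size condition appears in Passty's splitting theorem [4] and for incremental proximal methods [5]. The estimate behind it also gives $e(\mu)=O(\sqrt\mu)$; see [6]. For unconstrained smooth strongly convex problems the error is $O(\mu)$ [7, 8]. This order persists for shuffled passes with a single projection per pass [9], but these analyses do not cover a projection after every step.

The related question for underrelaxed cyclic projections is De Pierro's conjecture; see [10]. Cominetti, Roshchina and Williamson [11] refuted it by making cycles oscillate along a segment of solutions, an idea that we also use. Baillon, Combettes and Cominetti [12] showed that cycles of three or more projections, unlike cycles of two, have no variational characterization.

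In this paper we show that the bound $O(\sqrt\mu)$ and the condition $\sum\mu_n^2<\infty$ can both be improved for every convex set, by an amount governed by the number $m$.

(I) Under (A), the critical size of $e(\mu)$ is $\sqrt\mu\,(\log\frac1\mu)^{-1/m}$. A bound of this order always holds along some sequence $\mu\to0$. No larger logarithmic exponent has this property, in $\mathbf R^3$ for $m=2$ or in $\ell^2$ for $m\ge3$ (Theorems 3.1 and 3.2, Corollary 3.1).

(II) Under (B), consider nonsummable steps decreasing to zero. For $m=2$, the exact criterion for weak convergence on all problems is $\mu_n=O(n^{-1/2})$. For $m\ge3$, the critical exponent for the steps $n^{-1/2}(\log n)^{-\gamma}$ in Hilbert space is $\gamma=\frac12-\frac1m$ (Theorems 4.1–4.3, Corollary 4.1). The boundary $\gamma=\frac12$ of square summability is reached only as $m\to\infty$.

For $m\ge3$ we do not decide the borderline case $\gamma=\frac12-\frac1m$, nor the exact exponents in a fixed finite dimension.

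## 2 Preliminaries

The letters $K$ and $c$ denote positive constants that depend only on the fixed data and may change from line to line. We write $\mathrm i=\sqrt{-1}$.

**Proposition 2.1**

(i) *If $x^+=P_C(x-g)$ and $y^+=P_C(y-g')$, then*
$$\|x^+-y^+\|^2\le\|x-y\|^2-2\langle g-g',x^+-y^+\rangle.$$

(ii) *If $f$ is convex with $L$-Lipschitz gradient and $x^+=P_C(x-\mu\nabla f(x))$, then for all $y\in C$,*
$$\mu\big(f(x^+)-f(y)\big)\le\langle x-x^+,x^+-y\rangle+\tfrac{\mu L}2\|x^+-x\|^2.$$

(iii) *If the $B_i$ are Lipschitz continuous, $\mu$ is bounded, and $u_1,\dots,u_m$ are computed by (1.3) from any $u_0\in C$, then $\|u_i-u_0\|\le K\mu(1+\|u_0\|)$.*

These standard facts follow from firm nonexpansiveness of $P_C$, from the descent lemma, and from $\|u_i-u_{i-1}\|\le\mu\|B_iu_{i-1}\|$, respectively.

**Lemma 2.1** (see [2, Lemma 2.3]) *If $a_n\ge0$, $0<\mu_n\to0$, $\sum\mu_n=\infty$ and $a_{n+1}\le(1-c\mu_n)a_n+K\mu_n^2$, then $a_n\to0$.*

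On $\mathcal H^m$ define $(Mv)_i=v_i-v_{i-1}$, with $v_0=v_m$. The range of $M$ is orthogonal to the constant tuples, and
$$\langle v,Mv\rangle=\tfrac12\|Mv\|^2,\qquad\|v\|\le m\|Mv\|\ \text{ if }v_m=0.\tag{2.1}$$
For a family $\{v^j\}\subset\mathcal H^m$, put
$$V_{jk}=\langle v^j,M(v^k-v^j)\rangle.$$

The next lemma is the source of the exponent $m$. Its proof is a multiplier argument in the spirit of Zames and Falb [13]. Define $w_l$ by $(1-\zeta)^{2/m}=1-\sum_{l\ge1}w_l\zeta^l$. Then $w_l\ge0$, $\sum_l w_l=1$ and $w_1=2/m$.

**Lemma 2.2** *If $v^1,\dots,v^N\in\mathcal H^m$ have norm at most $R$, then*
$$\sum_{j<k}w_{k-j}V_{jk}\le6R^2N^{1-2/m}.$$

*Proof* Complexify $\mathcal H^m$ and put $\hat v(\theta)=\sum_jv^je^{-\mathrm ij\theta}$. Then
$$\begin{aligned}Q&:=\sum_j\langle v^j,Mv^j\rangle-\sum_{j<k}w_{k-j}\langle v^j,Mv^k\rangle\\&=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big[(1-e^{\mathrm i\theta})^{2/m}\langle M\hat v(\theta),\hat v(\theta)\rangle\big]\,d\theta.\end{aligned}$$
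The operator $M$ is normal with eigenvalues $1-e^{2\pi\mathrm ik/m}$. Hence $\langle M\hat v,\hat v\rangle$ lies in the sector $|\arg z|\le\frac\pi2-\frac\pi m$. Since $|\arg(1-e^{\mathrm i\theta})^{2/m}|\le\frac\pi m$, we get $Q\ge0$.

With $T_n=1-\sum_{l\le n}w_l\ge0$, it follows that
$$\sum_{j<k}w_{k-j}V_{jk}=-Q+\sum_jT_{N-j}\langle v^j,Mv^j\rangle\le2R^2\sum_{n=0}^{N-1}T_n.$$
Finally, $\sum_n T_n\zeta^n=(1-\zeta)^{2/m-1}$. Taking $\zeta=1-1/N$ gives $\sum_{n<N}T_n\le3N^{1-2/m}$. $\square$

All our counterexamples are built from the curves in the next lemma. The curve in case (c) is a lacunary curve of infinite area, of the kind used by Young [14] and Kozhevnikov [15].

**Lemma 2.3** *Consider any of the following cases:*

(a) *$m=2$, $X=\mathbf R$, and $\phi(h)=h^\alpha$ with $\alpha=1$;*

(b) *$m\ge3$, $X\cong\ell^2$, and $\phi(h)=h^\alpha$ with $2/m<\alpha<1$;*

(c) *$m\ge3$, $X=\mathbf C^2\cong\mathbf R^4$, and $\phi(h)=h\log(1/h)$ on $[0,e^{-1}]$.*

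*In (b) and (c), $X$ is a complex Hilbert space regarded as a real one. Let $U$ be multiplication by $e^{2\pi\mathrm i/m}$. There are $r_0,c_0,K_0>0$ and a continuous curve $v:[0,r_0]\to X$ with $\|v(0)\|=1$ such that*
$$V(r,r')=\langle v(r),(I-U^{-1})(v(r')-v(r))\rangle$$
*satisfies*
$$|V(r,r')|\le K_0\phi(|r-r'|),\qquad V(r,r')\ge c_0\phi(r-r')\ \text{ if }r'<r.\tag{2.2}$$

*Proof* In case (a), take $v(r)=1-r$ and $r_0=\frac12$. Then $V(r,r')=2(1-r)(r-r')$.

For the other cases, note that
$$1-e^{-2\pi\mathrm i/m}=2\sin(\pi/m)e^{\mathrm i\chi},\qquad\chi=\tfrac\pi2-\tfrac\pi m\in(0,\tfrac\pi2).$$

*Case (b).* There is a probability density on $(0,\infty)$ with Laplace transform $e^{-\zeta^\alpha}$ for $\operatorname{Re}\zeta\ge0$ [16, Section XIII.6]. Let $X$ be its complex $L^2$ space, and let $v(r)(y)=e^{\mathrm iry}$. For $h=r-r'$,
$$V(r,r')=2\sin\tfrac\pi m\,\operatorname{Re}\big[e^{\mathrm i\chi}\big(e^{-(\mathrm ih)^\alpha}-1\big)\big].$$
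This is $O(|h|^\alpha)$. For $h>0$ it equals
$$2\sin\tfrac\pi m\,\sin\big(\tfrac{\pi\alpha}2-\tfrac\pi m\big)h^\alpha+O(h^{2\alpha}).$$
The leading coefficient is positive, so (2.2) holds for small $r_0$.

*Case (c).* Define
$$\psi(r)=\sum_{k\ge0}2^{-k}e^{\mathrm i4^kr},\qquad Y(r)=\sum_{0\le k<l}2^{-k-l}\frac{4^l+4^k}{4^l-4^k}\sin\big((4^l-4^k)r\big).$$
Let $h=r'-r$ be small. Since $\sum_k2^{-k}\min\{1,4^k|h|\}\le K|h|^{1/2}$, the function $\psi$ is $\frac12$-Hölder. We claim that
$$\operatorname{Im}\big(\overline{\psi(r)}\psi(r')\big)=Y(r')-Y(r)+h\log_4(1/|h|)+O(|h|).\tag{2.3}$$

The diagonal terms on the left sum to $\sum_k4^{-k}\sin(4^kh)=h\log_4(1/|h|)+O(|h|)$. For $a=4^k<b=4^l$, the two mixed terms minus the corresponding increment of $Y$ equal
$$2^{1-k-l}\cos\frac{(b-a)(r+r')}2\left[\sin\frac{(a+b)h}2-\frac{a+b}{b-a}\sin\frac{(b-a)h}2\right].$$
The bracket has modulus at most $3\min\{1,a|h|\}$. Its modulus is also at most $abh^2$, because $(\sin x)/x$ is $1$-Lipschitz. It is therefore bounded by $3\min\{1,a|h|\}\min\{1,b|h|\}$. Summing over $k<l$ gives $O(|h|)$, which proves (2.3). In particular, $Y$ is $\frac12$-Hölder.

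For a large constant $A$, put
$$v(r)=\Big(\psi(r),\ \big(A+2Y(r)\tan\chi-|\psi(r)|^2\big)^{1/2}\Big).$$
This curve is $\frac12$-Hölder and $\|v\|^2=A+2Y\tan\chi$. Thus $\overline{v(r)}\cdot(v(r')-v(r))$ has real part $(Y(r')-Y(r))\tan\chi+O(|h|)$, and its imaginary part is given by (2.3). The increments of $Y$ cancel in $V$, leaving
$$V(r,r')=-2\sin\tfrac\pi m\,\sin\chi\cdot h\log_4(1/|h|)+O(|h|).$$
It remains to normalize $v$ and take $r_0$ small. $\square$

Call a positive sequence $\{\delta_j\}_{j\ge1}$ *admissible* if
$$\tfrac12\le\delta_{j+1}/\delta_j\le2\quad\text{and}\quad\sum_j\phi^{-1}(\delta_j)<\infty.$$
In cases (a) and (b), every positive sequence $\{\delta_j\}\in\ell^{1/\alpha}$ has the admissible majorant $\sup_k2^{-|j-k|}\delta_k$. In case (c), the sequence $\delta_j=1/((j+2)\log(j+2))$ is admissible, because $\phi^{-1}(\delta)\le\delta/\log(1/\delta)$.

**Lemma 2.4** *In each case of Lemma 2.3 there is $q=2^{-l}$, with $l$ a positive integer, that has the following property. Let $\{\delta_j\}$ be admissible, let $\lambda\in(0,1]$, and put $\lambda_j=\lambda q^j$. Then there are $\kappa>0$, $b\in X$ and a bounded sequence $\{v_j\}\subset X$ such that*
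$$\beta_j=\kappa\lambda_j\delta_j,\qquad\eta_j=-b-(I-U^{-1})v_j$$
*satisfy*
$$\mu\langle\eta_j,v_j\rangle-3\beta_j\ge\max\Big\{\frac\mu2\|v_j\|,\ \mu\langle U^i\eta_k,v_j\rangle-\beta_k\Big\}\tag{2.4}$$
*whenever $\lambda_j\le\mu\le2\lambda_j$, $0\le i<m$ and $(i,k)\ne(0,j)$.*

*Proof* Choose $q$ with $6q(c_0+2K_0)\le c_0$. For small $\theta>0$, set
$$r_j=\sum_{k\ge j}\phi^{-1}(\theta\delta_k),\quad v_j=v(r_j),\quad\kappa=\frac{c_0\theta}3,\quad b=-v(0)-(I-U^{-1})v(0).$$
As $\theta\to0$, we have $v_j\to v(0)$, $\eta_j\to v(0)$ and $\beta_j/\lambda_j\to0$, uniformly in $j$. Moreover, $\langle U^iv(0),v(0)\rangle\le\cos(2\pi/m)<1$ for $0<i<m$. So for small $\theta$, inequality (2.4) holds for the first entry of the maximum, and for the second entry when $i\ne0$.

For $i=0$, note that $\langle\eta_j-\eta_k,v_j\rangle=V(r_j,r_k)$. If $k>j$, then
$$\mu V(r_j,r_k)\ge\lambda_jc_0\theta\delta_j=3\beta_j.$$
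If $k<j$, subadditivity of $\phi$ gives $|V(r_j,r_k)|\le K_0\theta2^{j-k}\delta_k$. Hence
$$3\beta_j+\mu|V(r_j,r_k)|\le(2q)^{j-k}(c_0+2K_0)\theta\lambda_k\delta_k\le\beta_k.\qquad\square$$

We apply this lemma in $\mathcal H=X\times\mathbf R\times\mathbf R$, with coordinates $(s,t,z)$. This space is $\mathbf R^3$, $\ell^2$ or $\mathbf R^6$, according to the case. Put
$$b_i=(U^ib,0,1),\qquad\mathbf t=(0,1,0).$$
Then $\sum_{i=1}^mb_i=(0,0,m)$. Points of the form $y_i=(\mu U^iv_k,T,Z)$ satisfy $y_0=y_m$ and
$$y_{i-1}-\mu(b_i+\beta_k\mathbf t)-y_i=\mu(U^i\eta_k,-\beta_k,-1).\tag{2.5}$$

## 3 General systems with small parameter and their approximation order

In this section we measure the error on each dyadic scale by
$$E_j=\sup\{e(\mu)/\sqrt\mu:\ 2^{-j}\le\mu<2^{1-j}\}.$$

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and assume (A). There are $j_0$ and $K$ such that every nonempty finite set $J$ of integers $j\ge j_0$ satisfies*
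$$\sum_{j\in J}E_j^2\le K|J|^{1-2/m}.\tag{3.1}$$
*In particular, $E_j\ge\varepsilon$ for only $O(\varepsilon^{-m})$ indices $j\ge j_0$. If $m=2$, then $\sum_{j\ge j_0}E_j^2<\infty$.*

*Proof* Translate so that $x^*=0$. Then $\langle Bu,u\rangle\ge\nu\|u\|^2$ on $C$.

Step 1. For small $\mu$, every solution of (1.2) satisfies $\|u_m\|^2\le K\mu$ and $\|u_i-u_m\|\le K\mu$.

Indeed, run (1.3) from any $u_0\in C$. Since $0\in C$, Proposition 2.1(iii) gives
$$\|u_i\|^2\le\|u_{i-1}\|^2-2\mu\langle B_iu_0,u_0\rangle+K\mu^2(1+\|u_0\|^2).$$
Summing, we obtain for small $\mu$
$$\|G_\mu u_0\|^2\le(1-\nu\mu)\|u_0\|^2+K\mu^2.\tag{3.2}$$
The claim follows by taking $u_0=u_m$.

Step 2. Comparison of two scales.

Let $u^1,\dots,u^N\in C^m$ solve (1.2) with small parameters $\lambda_1,\dots,\lambda_N$, where $\lambda_{j+1}\le q\lambda_j$ and $q\le\frac12$. Put
$$v^j_i=(u^j_i-u^j_m)/\lambda_j,\qquad n^j_i=-(Mv^j)_i-B_iu^j_{i-1}\in N_C(u^j_i),$$
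$$r_j=\|u^j_m\|,\qquad s_j=\langle n^j,u^j\rangle\ge0,\qquad a_j=\big(s_j+\tfrac\nu2r_j^2\big)/\lambda_j.$$
By Step 1, $\|v^j\|\le K$ and $s_j\le K\lambda_j-\langle Bu^j_m,u^j_m\rangle\le K\lambda_j$. Hence $a_j\le K$.

For $j<k$, we have
$$\lambda_jV_{jk}=\langle u^j,n^j-n^k\rangle+\sum_i\langle u^j_i,B_iu^j_{i-1}-B_iu^k_{i-1}\rangle.$$
The first term is at least $s_j-s_k$, because $\langle n^k,u^j-u^k\rangle\le0$. The second is at least
$$\begin{aligned}\langle u^j_m,Bu^j_m-Bu^k_m\rangle-K\lambda_j(r_j+r_k+\lambda_j)&\ge\nu r_j^2-mLr_jr_k-K\lambda_j(r_j+r_k+\lambda_j)\\&\ge\tfrac\nu2r_j^2-Kr_k^2-K\lambda_j^2.\end{aligned}$$
Consequently, with $K_1$ independent of $q$,
$$V_{jk}\ge a_j-K_1q\,a_k-K_1\lambda_j.\tag{3.3}$$

Step 3. Proof of (3.1).

Fix $q=2^{-l}$ with $K_1q\le w_1/2$. Multiply (3.3) by $w_{k-j}$ and sum over $j<k$. Lemma 2.2 yields
$$w_1\sum_{j<N}a_j-\frac{w_1}2\sum_{j\le N}a_j-K\le KN^{1-2/m}.$$
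Since $a_N\le K$ and $\max_i\|u^j_i\|^2/\lambda_j\le K(a_j+\lambda_j)$, we get
$$\sum_{j\le N}\max_i\|u^j_i\|^2/\lambda_j\le KN^{1-2/m}.$$

Now split $J$ into residue classes modulo $l+1$. Parameters taken from successive scales of one class have ratio at most $q$. Taking suprema over parameters and solutions proves (3.1). If $E_j\ge\varepsilon$ on $J$, then (3.1) gives $|J|^{2/m}\le K\varepsilon^{-2}$. $\square$

By (3.2), for small $\mu$ the mapping $G_\mu$ preserves the intersection of $C$ with the closed unit ball about $x^*$. So (1.2) is solvable if $\dim\mathcal H<\infty$, by Brouwer's theorem. It is also solvable if the $B_i$ are inverse strongly monotone, as in [2]: then $G_\mu$ is nonexpansive, and a nonexpansive self-mapping of a nonempty bounded closed convex set in $\mathcal H$ has a fixed point [17].

Next we show that the exponent $m$ cannot be lowered.

**Theorem 3.2** *Let $\{\varepsilon_j\}$ be positive and nonincreasing, and suppose that one of the following holds:*

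(a) *$m=2$, $\mathcal H=\mathbf R^3$ and $\sum\varepsilon_j^2<\infty$;*

(b) *$m\ge3$, $\mathcal H=\ell^2$ and $\sum\varepsilon_j^r<\infty$ for some $0<r<m$;*

(c) *$m\ge3$, $\mathcal H=\mathbf R^6$ and $\varepsilon_j^2=1/((j+2)\log(j+2))$.*

*Then there are a closed convex cone $C\subset\mathcal H$ and mappings $B_ix=x+b_i$ such that, for all large $j$,*
$$e(\mu)\ge c\,\varepsilon_j\sqrt\mu\quad\text{whenever }2^{-j}\le\mu<2^{1-j}.$$

*Proof* In case (b), we may assume $r>2$, and we take $\alpha=2/r$. In every case, choose an admissible sequence with $\delta_j\ge\varepsilon_j^2$ and apply Lemma 2.4 with $\lambda=1$. Let
$$C=\big\{(s,t,z):\ t\ge0,\ z\ge\tfrac12\|s\|,\ z\ge\langle U^i\eta_k,s\rangle-\beta_kt\ \text{ for all }i,k\big\}.$$
Since $B0=(0,0,m)$, we have $x^*=0$. For $\mu\in(0,1)$, the mapping $G_\mu$ is a contraction, so (1.2) has a unique solution $(u_1,\dots,u_m)$.

Fix $k$, and put
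$$T=\mu/\lambda_k,\qquad y_i=\big(\mu U^iv_k,\ T,\ \mu\langle\eta_k,v_k\rangle-\beta_kT\big).$$
Then $\|y_i\|\le KT$. Inequality (2.4) at the parameter $\lambda_k$, multiplied by $T$, shows that $y_i\in C$. The constraint with indices $(i,k)$ is active at $y_i$. Hence (2.5) gives
$$y_i=P_C\big(y_{i-1}-\mu(b_i+\beta_k\mathbf t)\big).$$

Apply Proposition 2.1(i) to $u_i$ and $y_i$, and sum around the cycle. This gives
$$\beta_k\sum_i\big(T-\langle u_i,\mathbf t\rangle\big)\le\sum_i\langle u_{i-1},y_i-u_i\rangle.$$
If $e(\mu)\le T/2$, it follows that $\beta_kT\le Ke(\mu)T$. So, for every $k$,
$$e(\mu)\ge c\min\{\mu/\lambda_k,\ \lambda_k\delta_k\}.\tag{3.4}$$

The numbers $\pi_k=\lambda_k^2\delta_k$ decrease to zero, with ratios in $[q^2/2,2q^2]$. For small $\mu$, choose $k$ with $\pi_{k+1}<\mu\le\pi_k$. Then (3.4) gives $e(\mu)\ge c\sqrt{\mu\delta_k}$. Finally, $2^{-j}\le\mu\le K4^{-k}$ implies $k\le j$ for large $j$, and thus $\delta_k\ge\varepsilon_j^2$. $\square$

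**Corollary 3.1** *Under (A), we have $e(\mu)=o(\sqrt\mu)$ and*
$$\liminf_{\mu\to0}\ \frac{e(\mu)}{\sqrt\mu}\Big(\log\frac1\mu\Big)^{1/m}<\infty.$$
*For every $\gamma>1/m$ there are data satisfying (A), in $\mathbf R^3$ if $m=2$ and in $\ell^2$ if $m\ge3$, with $e(\mu)\ge c\sqrt\mu\,(\log\frac1\mu)^{-\gamma}$ for all small $\mu$.*

*Proof* Theorem 3.1 gives $E_j\to0$ and $\min_{N<j\le2N}E_j\le KN^{-1/m}$ for large $N$. For the last assertion, take $\varepsilon_j=j^{-\gamma}$ in Theorem 3.2. $\square$

Three dimensions are necessary for this loss of accuracy.

**Theorem 3.3** *If (A) holds and $\dim\mathcal H\le2$, then $e(\mu)=O(\mu)$.*

*Proof* Take $x^*=0$. After replacing $\mathcal H$ by the span of $C$ and projecting the $B_i$ onto it, we may assume that $C$ has interior points. Let $u$ solve (1.2) for small $\mu$, with normals $n_i$ as in the proof of Theorem 3.1. By Step 1 of that proof, all $u_i$ are near $0$.

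We claim that
$$\sum_in_i\in N_C(y)\quad\text{for some }y\in C\text{ with }\|y-u_m\|\le K\mu.$$
If all $n_i$ vanish, take $y=u_m$. Otherwise $0\in\partial C$, and in dimension one we take $y=0$.

In dimension two, $C$ is near $0$ the epigraph of a convex Lipschitz function $h$ of one variable, in suitable coordinates. Each nonzero normal has the form $n_i=\tau_i(p_i,-1)$, where $\tau_i>0$, $p_i\in\partial h(s_i)$ and $u_i=(s_i,h(s_i))$. The mean of the $p_i$ with weights $\tau_i$ belongs to $\partial h(s)$ for some $s$ between the smallest and largest $s_i$. Then $y=(s,h(s))$ proves the claim.

Since $\sum_in_i=-\sum_iB_iu_{i-1}=-By+O(\mu)$, we obtain $\nu\|y\|^2\le\langle By,y\rangle\le K\mu\|y\|$. Hence $\|u_i\|\le K\mu$ for every $i$. $\square$

**Remark 3.1** These results compare with earlier work as follows.

(i) Theorem 3.1 improves the estimate $O(\sqrt\mu)$ of [6] for every convex set, and the $B_i$ need not be gradients.

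(ii) By Theorem 3.2, the order $O(\mu)$ of [7, 8] does not survive projection after every step. The operators in these examples are split feasibility gradients $I-P_{Q_i}$, with $Q_i=\{-b_i\}$.

(iii) By case (c), square summability of $\{E_j\}$ separates two inequalities from three even in finite dimension.

## 4 Cyclic projected gradient methods and their convergence criteria

In this section we assume (B), so no strong monotonicity is available.

**Algorithm 4.1** Let $\{\mu_n\}$ be positive and nonincreasing, with $\mu_n\to0$ and $\sum\mu_n=\infty$. Starting from any $x_0\in C$, compute
$$\begin{cases}x_{n,0}=x_n,\\x_{n,i}=P_C\big(x_{n,i-1}-\mu_n\nabla f_i(x_{n,i-1})\big),\quad i=1,\dots,m,\\x_{n+1}=x_{n,m}.\end{cases}$$

For $j\ge1$, put
$$I_j=\{n:\ 2^{-j}\le\mu_n<2^{1-j}\},\qquad S_j=\sum_{n\in I_j}\mu_n^2.$$
The condition $\sum\mu_n^2<\infty$ means $\{S_j\}\in\ell^1$. Since $S_j$ is comparable to $4^{-j}|I_j|$ and the steps are nonincreasing, the condition $\mu_n=O(n^{-1/2})$ means $\{S_j\}\in\ell^\infty$.

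**Lemma 4.1** *Assume (B), and suppose that the sequence $\{x_n\}$ of Algorithm 4.1 is bounded. Then*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\mu_n\big(F(x_n)-F(y)\big)+K\mu_n^2,\quad\forall y\in C.\tag{4.1}$$
*If also $\|x_n-x^*\|^2-\|x_n-\bar x\|^2$ converges for all $x^*,\bar x\in\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* Inequality (4.1) follows by summing Proposition 2.1(ii), since $|f_i(x_{n,i})-f_i(x_n)|\le K\mu_n$.

Normalize $\min_CF=0$. Fix $\varepsilon>0$, and put $\Omega_\varepsilon=\{y\in C:F(y)\le\varepsilon\}$ and $d_n=d(x_n,\Omega_\varepsilon)$. If $d_n>0$, convexity along the segment from $x_n$ to a fixed minimizer gives $d_n\le K(F(x_n)-\varepsilon)/\varepsilon$. So $y=P_{\Omega_\varepsilon}x_n$ always satisfies $F(x_n)-F(y)\ge c\varepsilon d_n^2$. By (4.1) and Lemma 2.1, $d_n\to0$.

Since $\varepsilon$ is arbitrary, all weak cluster points lie in $\Omega$. If $x^*$ and $\bar x$ are two of them, then $\langle x_n,x^*-\bar x\rangle$ converges, which forces $x^*=\bar x$. $\square$

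We begin with two functions, which corresponds to the system in [1, 2].

**Theorem 4.1** *Assume (B) with $m=2$. If the steps of Algorithm 4.1 satisfy $\mu_n=O(n^{-1/2})$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* Normalize $\min_CF=0$ and fix $x^*\in\Omega$. The function
$$\Phi(u,v,\lambda)=f_2(u)+f_1(v)+\frac{\|u-v\|^2}{2\lambda}$$
is jointly convex on $C\times C\times(0,\infty)$. With $\xi=\frac12(\nabla f_1(x^*)-\nabla f_2(x^*))$, convexity and (1.1) give $f_2(u)+f_1(v)\ge\langle\xi,v-u\rangle$. Therefore
$$\Phi(u,v,\lambda)/\lambda\ge-\tfrac12\|\xi\|^2.\tag{4.2}$$
Put $W_n=\Phi(x_{n+1},x_{n,1},\mu_n)/\mu_n$.

Step 1. For all $u,v\in C$, with $\epsilon_n=K\mu_n^3(1+\|x_n-x^*\|^2)$,
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2+2\mu_n\big(\Phi(u,v,\mu_n)-\mu_nW_n\big)+\epsilon_n.\tag{4.3}$$

This is a form of the five-point property of Csiszár and Tusnády [18]. Apply Proposition 2.1(ii) to the first step with test point $v$, and to the second with test point $u$. Add the results and use the quadrilateral inequality
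$$\|x_n-v\|^2+\|x_{n,1}-u\|^2\le\|x_n-x_{n,1}\|^2+\|x_{n,1}-v\|^2+\|v-u\|^2+\|u-x_n\|^2.$$
The terms containing $L$ are at most $\epsilon_n$, by Proposition 2.1(iii).

Step 2. Construction of auxiliary triples $(u_n,v_n,\lambda_n)$ that do not depend on $x^*$.

Since $\mu_n=O(n^{-1/2})$, there is $\Lambda$ with
$$\mu_n\Big(1+\sum_{k<n}\mu_k\Big)\le\Lambda/2\quad\text{for all }n.$$
Start from $(u_0,v_0,\lambda_0)=(x_0,x_0,\Lambda)$. Write $\overline W_n=\Phi(u_n,v_n,\lambda_n)/\lambda_n$, and set
$$(u_{n+1},v_{n+1},\lambda_{n+1})=(1-\gamma_n)(u_n,v_n,\lambda_n)+\gamma_n(x_{n+1},x_{n,1},\mu_n),$$
where
$$\gamma_n=\begin{cases}\mu_n\lambda_n/(\Lambda+\mu_n\lambda_n)&\text{if }W_n<\overline W_n,\\0&\text{otherwise.}\end{cases}$$
Then $1/\lambda_{n+1}\le1/\lambda_n+\mu_n/\Lambda$. Hence $\theta_n:=\mu_n/\lambda_n\le\frac12$.

If $\gamma_n>0$, joint convexity gives $\overline W_{n+1}\le(\Lambda\overline W_n+\mu_n^2W_n)/(\Lambda+\mu_n^2)$. In both cases, therefore, $\overline W_{n+1}\le\overline W_n$ and
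$$\mu_n^2(\overline W_n-W_n)\le\tau_n:=(\Lambda+\mu_0^2)(\overline W_n-\overline W_{n+1}).\tag{4.4}$$
By (4.2), $\sum\tau_n<\infty$.

Step 3. With $\omega_n=\mu_n/(\lambda_n-\mu_n)$, the sequence $\Psi_n=\|x_n-x^*\|^2+\omega_n\|x_n-u_n\|^2$ converges.

Indeed, use (4.3) with
$$(u,v)=(1-\theta_n)(x^*,x^*)+\theta_n(u_n,v_n).$$
By convexity of the $f_i$, we have $\Phi(u,v,\mu_n)\le\mu_n\overline W_n$. Also, $\|x-u\|^2$ differs from $(1-\theta_n)\|x-x^*\|^2+\theta_n\|x-u_n\|^2$ by a quantity independent of $x$. Dividing by $1-\theta_n$ and using (4.4), we get
$$\|x_{n+1}-x^*\|^2+\omega_n\|x_{n+1}-u_n\|^2\le\Psi_n+4\tau_n+2\epsilon_n.$$

Now $\lambda_{n+1}-\mu_n=(1-\gamma_n)(\lambda_n-\mu_n)$ and $\mu_{n+1}\le\mu_n$, so $\omega_{n+1}\le\omega_n/(1-\gamma_n)$. Moreover, $x_{n+1}-u_{n+1}=(1-\gamma_n)(x_{n+1}-u_n)$. Consequently,
$$\Psi_{n+1}\le(1+K\mu_n^3)\Psi_n+4\tau_n+K\mu_n^3.$$
Since $\sum\mu_n^3<\infty$, the sequence $\{\Psi_n\}$ converges.

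Thus $\{x_n\}$ is bounded. The second term of $\Psi_n$ does not depend on $x^*$, so Lemma 4.1 applies. $\square$

For $m\ge3$, Lemma 2.2 takes the place of the function $\Phi$.

**Theorem 4.2** *Assume (B) with $m\ge3$. If the steps of Algorithm 4.1 satisfy $\sum_jS_j^p<\infty$ for some $1\le p<m/(m-2)$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof* By Lemma 4.1, it suffices to show that $\|x_n-x^*\|$ has a finite limit for each $x^*\in\Omega$. Normalize $x^*=0$ and $f_i(0)=0$.

For $\rho\ge1$, let $C_\rho=\{x\in C:\|x\|\le\rho\}$. Define $g(u)=\sum_if_i(u_i)$ on $C_\rho^m$, and $g=+\infty$ elsewhere. The tuple $\xi^*_i=\nabla f_i(0)-\frac1m\nabla F(0)$ belongs to $\partial g(0)$ and has sum zero. *All constants below are independent of $\rho$.*

Step 1. Reference cycles.

For $j\in\mathbf Z$, put $\lambda_j=2^{-j}$. The composition of the proximal mappings of $\lambda_jf_1,\dots,\lambda_jf_m$ over $C_\rho$ is nonexpansive, so it has a fixed point [17]. This gives $u^j\in C_\rho^m$ such that
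$$\xi^j:=-Mv^j\in\partial g(u^j),\qquad\text{where }v^j_i=(u^j_i-u^j_m)/\lambda_j.$$
In this notation, $V_{jk}=\langle v^j,\xi^j-\xi^k\rangle$.

Let $D_j=g^*(\xi^j)=\langle\xi^j,u^j\rangle-g(u^j)$, where $g^*$ is the convex conjugate. Then
$$0\le D_j\le\langle\xi^j-\xi^*,u^j\rangle=\lambda_j\big(-\tfrac12\|\xi^j\|^2-\langle\xi^*,v^j\rangle\big).$$
By (2.1), it follows that $\|v^j\|\le K$ and $D_j\le K\lambda_j$.

Step 2. The numbers $d_j=(D_j-D_{j+1})/\lambda_j$ are nonnegative, and for each $s>m/2$ their $\ell^s(\mathbf Z)$ norm is bounded independently of $\rho$.

Indeed, Fenchel's inequality and (2.1) give, for all $j,k$,
$$\lambda_jV_{jk}\ge D_j-D_k,\qquad V_{jk}+V_{kj}=-\tfrac12\|\xi^j-\xi^k\|^2.$$
In particular, $V_{j,j+1}\ge d_j$ and $V_{j+1,j}\ge-2d_j$. Therefore
$$\|\xi^j-\xi^{j+1}\|^2\le2d_j,\qquad V_{j,j+1}\le2d_j.\tag{4.5}$$
So $\{D_j\}$ is nonincreasing, and $V_{jk}\ge d_j\ge0$ for $k>j$.

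For a nonempty finite set $J$, apply Lemma 2.2 to the vectors indexed by $J\cup\{1+\max J\}$. We obtain $\sum_{j\in J}d_j\le K|J|^{1-2/m}$. The $N$th largest $d_j$ is thus at most $KN^{-2/m}$, which proves the claim.

The same $\ell^s$ bounds hold for the convolution
$$\bar d_j=\sum_{k\in\mathbf Z}(1+|k|)^{-2}d_{j+k}.$$

Step 3. For an integer $l\ge1$ and $h=j-l$,
$$D_j/\lambda_j+V_{hj}+\|\xi^h-\xi^j\|^2\le Kl^3\bar d_j.\tag{4.6}$$

Indeed, $D_j/\lambda_j=\sum_{k\ge0}2^{-k}d_{j+k}$, and
$$V_{hj}=\sum_{k=h}^{j-1}\big(V_{k,k+1}+\langle v^h-v^k,\xi^k-\xi^{k+1}\rangle\big).$$
By (2.1), (4.5) and the Cauchy–Schwarz inequality, both $V_{hj}$ and $\|\xi^h-\xi^j\|^2$ are at most
$$Kl\sum_{k=h}^{j-1}d_k\le Kl^3\bar d_j.$$

Step 4. Let $n\in I_j$, $h=j-l$ and $y=(\mu_n/\lambda_h)u^h$. If $x_{n,0},\dots,x_{n,m}\in C_\rho$, then
$$\|x_{n+1}-y_m\|^2\le\|x_n-y_m\|^2+K\mu_n^2l^3\bar d_j+K\rho^2\mu_n^3.\tag{4.7}$$

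Indeed, $\mu_n/\lambda_h\le2^{1-l}\le1$. Thus $y\in C_\rho^m$, and convexity together with $D_h\ge0$ gives $g(y)\le\langle\xi^h,y\rangle$.

Put $y_0=y_m$ and $\Delta_i=x_{n,i}-y_i$ for $0\le i\le m$. Write $\mathbf x=(x_{n,i})_{i=1}^m$ and $\Delta=(\Delta_i)_{i=1}^m$. Since $y_{i-1}-y_i=\mu_n\xi^h_i$, summing Proposition 2.1(ii) yields
$$\|\Delta_m\|^2-\|\Delta_0\|^2+\sum_{i=1}^m\|\Delta_i-\Delta_{i-1}\|^2\le2\mu_n\big[g(y)-g(\mathbf x)+\langle\xi^h,\Delta\rangle\big]+K\rho^2\mu_n^3.$$
As $g(\mathbf x)\ge\langle\xi^j,\mathbf x\rangle-D_j$, the bracket is at most
$$D_j+\mu_nV_{hj}+\langle\xi^h-\xi^j,\Delta\rangle.$$
The components of $\xi^h-\xi^j$ sum to zero, so in the last term we may replace $\Delta_i$ by $\Delta_i-\Delta_0$. Hence
$$2\mu_n\langle\xi^h-\xi^j,\Delta\rangle\le\sum_{i=1}^m\|\Delta_i-\Delta_{i-1}\|^2+K\mu_n^2\|\xi^h-\xi^j\|^2.$$
Now (4.7) follows from (4.6).

Step 5. $\|x_n\|$ converges.

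For each nonempty $I_j$, let $l_j$ be the least integer $l\ge1$ with $2^{1-l}\le S_j^p$. For $n\in I_j$, use Step 4 with $l=l_j$. Denote the resulting point $y_m$ by $y(n)$, and the sum of the two error terms in (4.7) by $\epsilon_n$.

On $I_j$, the point $y(n)$ moves monotonically along a ray, and $\|y(n)\|\le\rho S_j^p$. Therefore $y(n)\to0$, and the total variation of $y(n)$ from the block $I_j$ onward is at most $3\rho\sum_{k\ge j}S_k^p$.

Choose $p<p_1<m/(m-2)$. Since $l_j\le K(1+\log^+(1/S_j))$, we have $\{S_jl_j^3\}\in\ell^{p_1}$. The conjugate exponent of $p_1$ exceeds $m/2$. By Step 2 and Hölder's inequality, the tails of $\sum_jS_jl_j^3\bar d_j$ tend to zero uniformly in $\rho$. Also $\sum\mu_n^3<\infty$, because $\{S_j\}$ is bounded.

We can thus choose $n_0$, independently of $\rho\ge1$, such that
$$\Big(\sum_{n\ge n_0}\epsilon_n\Big)^{1/2},\qquad\sum_{n\ge n_0}\|y(n+1)-y(n)\|,\qquad\sup_{n\ge n_0}\|y(n)\|$$
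are all at most $\rho/10$. By Proposition 2.1(iii), we may also require that, for $n\ge n_0$, all $x_{n,i}$ lie in $C_\rho$ whenever $\|x_n\|\le\rho/2$.

Now fix $\rho=\max\{1,10\|x_{n_0}\|\}$ and put $r_n=\|x_n-y(n)\|$. As long as (4.7) applies, it gives, for $n\ge N\ge n_0$,
$$r_n\le r_N+\Big(\sum_{k\ge N}\epsilon_k\Big)^{1/2}+\sum_{k\ge N}\|y(k+1)-y(k)\|.\tag{4.8}$$
With $N=n_0$, induction shows that $r_n\le2\rho/5$ and $\|x_n\|\le\rho/2$ for all $n\ge n_0$. So (4.8) always holds, and it implies $\limsup r_n\le\liminf r_n$. Since $y(n)\to0$, the sequence $\{\|x_n\|\}$ converges. $\square$

The condition in Theorem 4.1 and the exponent in Theorem 4.2 are both sharp.

**Theorem 4.3** *Let $\{\mu_n\}$ be as in Algorithm 4.1, and suppose that one of the following holds:*

(a) *$m=2$, $\mathcal H=\mathbf R^3$ and $\sup_jS_j=\infty$;*

(b) *$m\ge3$, $\mathcal H=\ell^2$ and $\sum_jS_j^p=\infty$ for some finite $p>m/(m-2)$;*

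(c) *$m\ge3$, $\mathcal H=\mathbf R^6$ and $\liminf_jS_j>0$.*

*Then there are a bounded closed convex set $C\subset\mathcal H$ and linear functions $f_1,\dots,f_m$ satisfying (B), together with $x_0\in C$, for which $\{x_n\}$ does not converge weakly.*

*Proof* Step 1. A family of sets.

Use the corresponding case of Lemma 2.3, with $\alpha=1-1/p\in(2/m,1)$ in case (b). Let $q=2^{-l}$ be given by Lemma 2.4. There are $r\in\{0,\dots,l-1\}$ and an admissible sequence $\{\delta_k\}$ with
$$\sum_k\delta_kS_{r+lk}=\infty.\tag{4.9}$$
In cases (a) and (b), this holds because, for some $r$, the sequence $\{S_{r+lk}\}_k$ lies outside the dual of $\ell^{1/\alpha}$. In case (c), take $\delta_k=1/((k+2)\log(k+2))$.

Apply Lemma 2.4 with $\lambda=2^{-r}$. For a sequence of signs $\sigma\in\{-1,1\}^{\mathbf N}$, define
$$h_\sigma(s,t)=\max\Big\{\tfrac12\|s\|,\ \sup_{i,k}\big[\langle U^i\eta_k,s\rangle-\beta_k(2+\sigma_kt)\big]\Big\},$$
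$$C_\sigma=\{(s,t,z):\ |t|\le1,\ h_\sigma(s,t)\le z\le1\}.$$
Take $f_i(x)=\langle b_i,x\rangle$. Then $F(s,t,z)=mz$ and $\Omega=\{0\}\times[-1,1]\times\{0\}$.

Start at $x_0=0$, and write $x_n=(s_n,t_n,z_n)$ and $d_n=d(x_n,\Omega)$. Since $d_n\le3z_n$, inequality (4.1) gives
$$d_{n+1}^2\le d_n^2-\mu_nd_n+K\mu_n^2.\tag{4.10}$$
As $\{d_n\}$ is bounded, Lemma 2.1 shows that $d_n\to0$.

Step 2. If $\sigma_k=1$ for all large $k$, then $t_n>\frac12$ for infinitely many $n$.

Suppose not. For large $n$, each $x_{n,i}$ then has $t$-coordinate at most $\frac34$. The finitely many constraints with $\sigma_k=-1$ are inactive at these points, because $d_n\to0$. Hence $x_{n,i}+\varepsilon\mathbf t\in C_\sigma$ for small $\varepsilon>0$. Since $\langle b_i,\mathbf t\rangle=0$, the projection inequality shows that $\{t_n\}$ is eventually nondecreasing.

Let $k$ be large. Write $I=I_{r+lk}=\{n:\lambda_k\le\mu_n<2\lambda_k\}$ and $S=S_{r+lk}$. Indices $k$ with $S<\sqrt{\lambda_k}$ contribute a finite amount to (4.9), so assume $S\ge\sqrt{\lambda_k}$. Note that $|I|\ge S/(4\lambda_k^2)$. Summing (4.10) over the first $\lceil|I|/2\rceil$ elements of $I$, we find $n'$ among them with
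$$d_{n'}\le\frac K{\lambda_k|I|}+K\lambda_k\le K\sqrt{\lambda_k}.\tag{4.11}$$

For $n\in I$, put
$$y_i(n)=\big(\mu_nU^iv_k,\ 1,\ \mu_n\langle\eta_k,v_k\rangle-3\beta_k\big).$$
By (2.4), this point belongs to $C_\sigma$, and the constraint $(i,k)$ is active there. By (2.5),
$$y_i(n)=P_{C_\sigma}\big(y_{i-1}(n)-\mu_n(b_i+\beta_k\mathbf t)\big).$$
We have $\langle\mathbf t,x_{n,i}-y_i(n)\rangle\le-\frac14$ and $m\ge2$. So Proposition 2.1(i) gives
$$\|x_{n+1}-y_m(n)\|^2\le\|x_n-y_m(n)\|^2-\mu_n\beta_k.$$

Sum this over $n'\le n<n''$, where $n''=1+\max I$. There are at least $|I|/2$ terms. On $I$, the point $y_m(n)$ stays within $K\lambda_k$ of $\mathbf t$ and has total variation at most $K\lambda_k$. Using $\|x_n-\mathbf t\|^2=d_n^2+(1-t_n)^2$ and (4.11), we obtain
$$\frac\kappa8\,\delta_kS\le\frac{|I|}2\lambda_k\beta_k\le K\lambda_k+4(t_{n''}-t_{n'}).$$
The right side is summable in $k$, since $\{t_n\}$ is bounded and eventually nondecreasing. This contradicts (4.9).

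Step 3. Choice of the signs.

Give $\{-1,1\}^{\mathbf N}$ the product topology. Since $\beta_k\to0$, the function $h_\sigma$ depends continuously on $\sigma$, uniformly on $X\times[-1,1]$. If $|h_\sigma-h_{\sigma'}|\le\varepsilon<1$ there, then
$$(1-\varepsilon)C_\sigma+\varepsilon(0,0,1)\subset C_{\sigma'}.$$
So $C_\sigma$ is continuous in the Hausdorff metric. Its projection, and hence each $x_n$, depends continuously on $\sigma$.

The sets
$$O_N^\pm=\{\sigma:\ \pm t_n>\tfrac12\text{ for some }n\ge N\}$$
are therefore open. They are dense by Step 2 and the symmetry $t\mapsto-t$. By Baire's theorem, some $\sigma$ belongs to all of them. For this $\sigma$, the sequence $t_n=\langle x_n,\mathbf t\rangle$ does not converge. $\square$

**Corollary 4.1** *Consider Algorithm 4.1 on all problems satisfying (B), with all starting points.*

(i) *For $m=2$, it always converges weakly if and only if $\mu_n=O(n^{-1/2})$.*

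(ii) *Let $m\ge3$ and $\mu_n=(n+2)^{-1/2}(\log(n+2))^{-\gamma}$ with $\gamma\ge0$. It always converges weakly if $\gamma>\frac12-\frac1m$. It can fail in $\ell^2$ if $\gamma<\frac12-\frac1m$, and in $\mathbf R^6$ if $\gamma=0$.*

*Proof* Part (i) combines Theorems 4.1 and 4.3(a). In part (ii), $S_j$ is comparable to $j^{-2\gamma}$ for large $j$. Apply Theorems 4.2 and 4.3(b), (c). $\square$

The positive results apply to split feasibility problems without the consistency assumption made in [2].

**Corollary 4.2** *Let $A_i:\mathcal H\to\mathcal H_i$ be bounded linear operators between real Hilbert spaces, and let $Q_i\subset\mathcal H_i$ be nonempty, closed and convex. Suppose that $\sum_{i=1}^md(A_ix,Q_i)^2$ attains its minimum over $C$. If $\{\mu_n\}$ satisfies the hypotheses of Theorem 4.1 when $m=2$, or of Theorem 4.2 when $m\ge3$, then the cyclic CQ algorithm*
$$x_{n,i}=P_C\big(x_{n,i-1}-\mu_nA_i^*(I-P_{Q_i})A_ix_{n,i-1}\big)$$
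*converges weakly to a minimizer.*

*Proof* Take $f_i(x)=\frac12\|A_ix-P_{Q_i}A_ix\|^2$ in Algorithm 4.1. $\square$

**Remark 4.1** The results of this section go beyond [3, 11, 12] in the following respects.

(i) Under (B), the condition $\sum\mu_n^2<\infty$ of Theorem NB can be relaxed for every fixed $m$. No boundedness of $C$ or of the gradients is required.

(ii) The oscillation in [11] concerns cycles as the relaxation parameter tends to zero. Theorem 4.3 gives oscillation of the iterates for each prescribed step sequence beyond the threshold, using only linear functions.

(iii) The difference between two and three operators, found in [12] at the level of variational principles, also affects convergence. In Euclidean space, the steps $n^{-1/2}$ always succeed under (B) for two functions and can fail for three.
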